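# D-Gap Relaxations Generically Preserve the Local Minimizers of Discretized Optimal Control Problems with Equilibrium Constraints over Cone-Reducible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what is computed when a time-discretized optimal control problem with equilibrium constraints (OCPEC) is solved through its D-gap relaxation. We assume analytic data and a subanalytic convex set that is cone reducible, such as a polyhedron, a second-order cone or a semidefinite cone. For almost every linear perturbation of the cost and constant perturbation of the variational inequality, we prove that small relaxations have the right local minimizers in any given bounded region: exactly one near each local minimizer of the discretized OCPEC, and no others. No monotonicity, strict complementarity or constraint qualification for the OCPEC is assumed. If each time step is also strongly monotone and the cost is superlinear, a gradient flow with feedback converges from almost every initial point to a strict local minimizer, provided it stays bounded, as it does in the linear-quadratic case. Some condition on the set is necessary. For general semialgebraic convex sets, spurious minimizers persist under perturbation, and every method based on projections needs exponentially many of them to approach a local minimizer.

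## I. Introduction

### A. Background, motivation and related works

Differential variational inequalities [2] describe systems with contact, friction and switching. Discretizing an optimal control problem for such a system gives a mathematical program with equilibrium constraints (MPEC), which is usually solved by relaxation and continuation. Lin and Ohtsuka [1] proposed to relax each variational inequality (VI) into a single inequality for the D-gap function. This needs no multipliers and uses the VI set only through projections. They tracked the relaxed solutions by a Newton flow, proved its local convergence under assumed regularity conditions, and left global convergence for future work.

Two questions decide whether this approach solves the original problem:

- Does the relaxation create local minimizers that the MPEC does not have?
- Can a dynamical system reach a true local minimizer without a good initial guess?

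For the nonnegative orthant and the classical relaxations, the first question is well understood. Second-order points converge to B-stationary points under a linear independence condition and nonvanishing biactive multipliers [5], [6]. These conditions are generic [7], [8]; see [9] for recent results on indices. The proofs use that the feasible set is locally a finite union of smooth pieces, indexed by scalar complementarity pairs.

Friction cones and semidefinite cones admit no such decomposition. Optimality conditions for them are available [10], but the convergence results known to us give only C-stationary limits when strict complementarity fails, e.g., [11]. Such limits can be local maximizers.

Gap functions have long been used as penalties [12], and the limiting stationarity of gap reformulations of bilevel programs is studied in [13]. Kalmoun [14] showed that the unregularized gap penalty can have local minimizers converging to a strict local maximizer. For strongly monotone VIs over polytopes, he excluded this by assuming an error bound or by taking the square root of the gap.

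### B. Contribution and outline

All results concern a fixed time step and the D-gap function built from the Euclidean norm.

- For analytic data, a subanalytic cone-reducible set and almost every perturbation, the local minimizers of small relaxations correspond one-to-one to those of the MPEC in bounded regions (Theorem 1). The key is that the gradient of the D-gap function is a *chord* of the graph of the normal cone map. For cones, local convexity determines where the two ends of this chord lie.
- If, in addition, each time step is strongly monotone and the cost is superlinear, then for almost every initial point a feedback gradient flow converges to a strict local minimizer or is unbounded. The latter cannot happen in the linear-quadratic case (Theorem 2).
- For general semialgebraic convex sets the correspondence fails on an open set of perturbations, and no efficient projection-based method can repair it (Theorem 3).

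Our use of generic linear perturbations follows the approach of [15], which studies the minimizers of a single problem. Theorem 3 adapts the idea of hiding a descent direction in a narrow cone from [16].

Section II formulates the problem, Section III states the main result, Section IV presents the dynamical system, Section V gives the counterexample, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries and problem formulation

### A. Notation, variational inequalities and subanalytic geometry

For a nonempty closed convex set $K$, let $\Pi_K$ be the projector, $N_K$ the normal cone map, and $\Gamma=\{(\lambda,\nu):\nu\in N_K(\lambda)\}$. Thus $\lambda\in\mathrm{SOL}(K,\eta)$ if and only if $(\lambda,-\eta)\in\Gamma$. For a closed convex cone $C$, let $C^\circ$ be its polar and $\operatorname{lin}C=C\cap(-C)$. We write

$$\ell_t(\lambda,\nu)=\nu+t\lambda,\qquad [(h,k),(h',k')]=\langle k,h'\rangle-\langle h,k'\rangle .$$

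By Minty's theorem, for $t>0$ the map $\ell_t$ is a bijection from the graph of any maximal monotone operator onto the whole space, with Lipschitz inverse.

*Definable* means globally subanalytic. Semialgebraic sets and restrictions of analytic functions to closed balls are definable, and definability is preserved by first-order formulas [17].

**Lemma 1.** Let $X\subset(0,1)\times\mathbb R^{n_p}\times\mathbb R^{n_z}$ be bounded and definable with $\dim X\le n_p+1$. For almost every $\bar p$, there are a neighborhood $O$ and $\bar\sigma>0$ with the following properties.

(a) Over $(0,\bar\sigma)\times O$, the set $X$ is a finite disjoint union of graphs of analytic maps $z(\sigma,p)$, called *branches*.

(b) Each branch either lies in or misses a prescribed definable subset of $X$. It misses that subset if the subset has dimension at most $n_p$.

(c) A prescribed bounded definable function on a branch is, for some integer $k\geq1$, an analytic function of $(\sigma^{1/k},p)$ that extends analytically across $\sigma=0$.

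*Proof:* Take an analytic cell decomposition compatible with the data [17]. The non-open cells of the $(\sigma,p)$-space in $\{\sigma>0\}$ form a set of dimension at most $n_p$. Its frontier has smaller dimension. If $(0,\bar p)$ avoids this frontier, some $(0,\bar\sigma)\times O$ lies in one open cell, which gives (a) and (b). Statement (c) is Pawłucki's Puiseux theorem with parameters [18]. ∎

We apply this lemma countably many times, and shrink $O$ and $\bar\sigma$ without comment.

### B. Optimal control problem with equilibrium constraints

Let $z=(u_n,\lambda_n)_{n=1}^N\in\mathbb R^{n_z}$. We consider the implicit Euler discretization used in [1], with given $x_0$ and a perturbation $p=(c,w)\in\mathbb R^{n_p}$:

$$\begin{aligned}\min\ &\sum_{n=1}^N L(x_n,u_n,\lambda_n)\Delta t-\langle c,z\rangle\\ \text{s.t. }\ &x_n=x_{n-1}+\Delta t\,f(x_n,u_n,\lambda_n),\\ &\lambda_n\in\mathrm{SOL}\big(K,F(x_n,u_n,\lambda_n)-w_n\big).\end{aligned}\tag{1}$$

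**Assumption 1.** The functions $L,f,F$ are real analytic, and $f$ is Lipschitz in $x$ with constant less than $1/\Delta t$. The set $K$ is nonempty, closed, convex and subanalytic.

The states are then analytic functions of $z$. After eliminating them, denote the unperturbed cost by $J(z)$ and the VI function of stage $n$ by $F_n(z)$. Problem (1) becomes

$$\mathrm{MPEC}(p):\quad\min\ J_c(z):=J(z)-\langle c,z\rangle\quad\text{s.t.}\quad G_n(z,w):=(\lambda_n,\,w_n-F_n(z))\in\Gamma\ \text{ for all }n.$$

**Assumption 2.** At each point of $\Gamma$, the tangent cone to $\Gamma$ has the form

$$\Gamma_0=\{(h,Hh+k):h\in C,\ k\in C^\circ,\ \langle h,k\rangle=0\},\tag{2}$$

where $C$ is a closed convex cone and $H$ is symmetric positive semidefinite.

Every $C^2$-cone reducible convex set satisfies Assumption 2. Indeed, the directional derivative $h=\Pi_K'(\lambda+\nu;d)$ then minimizes $|h-d|^2+\langle Hh,h\rangle$ over the critical cone $C$ ([19, Sec. 7], [20, Sec. 3.4.4]), and $\Gamma_0$ consists of the pairs $(h,d-h)$. One may replace $H$ by its compression to $\operatorname{span}C$, which is positive semidefinite by monotonicity.

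This class contains all polyhedra, the sets satisfying the linear independence constraint qualification assumed in [1], second-order cones, semidefinite cones, and their products.

## III. Local minimizers of the D-gap relaxation

### A. The D-gap function and its chords

Fix $b>a>0$ and define

$$\varphi^t(\lambda,\nu)=\max_{\omega\in K}\Big\{\langle\nu,\omega-\lambda\rangle-\frac t2|\omega-\lambda|^2\Big\},\qquad\varphi=\varphi^a-\varphi^b .$$

This is the function $\varphi^{ab}_{Au}(\lambda,-\nu)$ of [1] for $d=\frac12|\cdot|^2$. For $\gamma=(\lambda,\nu)$, let $\gamma^t=(\omega^t,\nu^t)$ be the point of $\Gamma$ with $\ell_t(\gamma^t)=\ell_t(\gamma)$. Then $\omega^t=\Pi_K(\lambda+\nu/t)$ is the maximizer above. The next proposition restates standard facts [3, Sec. 10.3] in terms of the chord $\gamma^b-\gamma^a$.

**Proposition 1.** The function $\varphi$ is nonnegative and vanishes exactly on $\Gamma$. Its gradient is Lipschitz, and for some $C_0>0$,

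$$\langle\nabla\varphi(\gamma),D\rangle=[\gamma^b-\gamma^a,D],\qquad C_0^{-1}\varphi\le|\nabla\varphi|^2\le C_0\varphi.\tag{3}$$

*Proof:* Danskin's theorem gives $\nabla\varphi^t=(-\nu^t,\omega^t-\lambda)$, hence the gradient formula and its Lipschitz continuity. Exchanging the two maximizers gives

$$\tfrac{b-a}2|\lambda-\omega^b|^2\le\varphi\le\tfrac{b-a}2|\lambda-\omega^a|^2,$$

which identifies the zero set. The identity $(b-a)(\lambda-\omega^a)=\ell_b(\gamma^b-\gamma^a)$ gives the lower bound in (3). The upper bound holds for every nonnegative function with Lipschitz gradient. ∎

Now fix $\bar\gamma\in\Gamma$ with tangent cone (2), which is the graph of the maximal monotone operator $H+N_C$. For any $Y$, define $Y^t\in\Gamma_0$ by $\ell_t(Y^t)=\ell_t(Y)$.

As $\sigma\downarrow0$, every cluster point of the bounded quotient $((\bar\gamma+\sigma Y)^t-\bar\gamma)/\sigma$ lies in $\Gamma_0$ and has the same value of $\ell_t$ as $Y$. So it equals $Y^t$. Consequently, locally uniformly in $Y$,

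$$\frac{\varphi(\bar\gamma+\sigma Y)}{\sigma^2}\to\varphi_0(Y),\qquad\frac{\nabla\varphi(\bar\gamma+\sigma Y)}{\sigma}\to g(Y)=\nabla\varphi_0(Y),\qquad\langle g(Y),D\rangle=[Y^b-Y^a,D].\tag{4}$$

The map $g$ is Lipschitz and positively homogeneous. If $\varphi_0(Y)=0$, then $g(Y)=0$, so $Y^a=Y^b=Y\in\Gamma_0$.

Put $\mathbb L=\{(h,Hh+k):h\in\operatorname{lin}C,\ k\in C^\perp\}$. Since $H$ is symmetric,

$$[(h,Hh+k),(h',Hh'+k')]=\langle k,h'\rangle-\langle h,k'\rangle.\tag{5}$$

The following facts are immediate from (2) and (5):

- $\mathbb L=\Gamma_0\cap(-\Gamma_0)$, $\Gamma_0+\mathbb L=\Gamma_0$, and $\mathbb L^\perp\neq\{0\}$.
- $(Y+D)^t=Y^t+D$ for $D\in\mathbb L$.
- $g$ takes values in $\mathbb L^\perp$, and both $g$ and $\varphi_0$ are invariant under translation by $\mathbb L$.

Call $Y$ a *convex point* if $\langle g(Y+D)-g(Y),D\rangle>0$ for all small $D\notin\mathbb L$.

**Lemma 2.** If $Y$ is a convex point, then $\langle g(Y),T\rangle\le0$ for all $T\in\Gamma_0$. Two convex points with the same value of $g$ differ by an element of $\mathbb L$.

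*Proof:* Write $Y^t=(h^t,Hh^t+k^t)$ and $D^t=(Y+D)^t-Y^t$. The quantity in the definition of a convex point equals $[D^b-D^a,D]$. We test it with two choices of $D$, each of size $O(\varepsilon)$ for small $\varepsilon>0$.

First take $D^a=\varepsilon(0,k^a)$, so that $Y^a+D^a\in\Gamma_0$. By Minty's theorem, there is $D^b=(\delta h,H\delta h+\delta k)$ with $Y^b+D^b\in\Gamma_0$ and $\ell_a(D^b)=\ell_a(D^a)$. These are exactly the increments produced by $D=D^b$. Monotonicity of $N_C$ gives $\langle\delta h,\delta k\rangle\ge0$. Since $\varepsilon k^a=(H+aI)\delta h+\delta k$,

$$[D^b-D^a,D]=-\langle(H+aI)\delta h+\delta k,\delta h\rangle\le0 .$$

Hence $D\in\mathbb L$, so $D^a=D\in\mathbb L$ and $k^a\in C^\perp$.

Next take $D^b=\varepsilon(h^b,Hh^b)$. Choose $D=D^a=(\delta h,H\delta h+\delta k)$ with $Y^a+D^a\in\Gamma_0$ and $\ell_b(D^a)=\ell_b(D^b)$. Then $\varepsilon h^b=\delta h+(H+bI)^{-1}\delta k$, and by (5),

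$$[D^b-D^a,D]=-\langle\delta h+(H+bI)^{-1}\delta k,\delta k\rangle\le0 .$$

Hence $D^b=D\in\mathbb L$ and $h^b\in\operatorname{lin}C$.

For $T=(h,Hh+k)\in\Gamma_0$, we now obtain $\langle g(Y),T\rangle=\langle k^b,h\rangle+\langle h^a,k\rangle\le0$.

Finally, let $Y'$ be another convex point with $g(Y')=g(Y)$. Then $Y'^a-Y^a=Y'^b-Y^b=:(\delta h,H\delta h+\delta k)$. The $b$-endpoints give $\delta h\in\operatorname{lin}C$, and the $a$-endpoints give $\delta k\in C^\perp$. This element of $\mathbb L$ has the same values of $\ell_a$ and $\ell_b$ as $Y'-Y$, so it equals $Y'-Y$. ∎

### B. Correspondence of local minimizers

Let $\theta_n(z,w)=\varphi(G_n(z,w))$. The D-gap relaxation of [1] is

$$\mathcal P(s,p):\quad\min\ J_c(z)\quad\text{s.t.}\quad\theta_n(z,w)\le s,\quad n=1,\dots,N.$$

**Theorem 1.** Let Assumptions 1 and 2 hold. For almost every $p$ and every closed ball $B\subset\mathbb R^{n_z}$, $\mathrm{MPEC}(p)$ has finitely many local minimizers in $B$, and all of them are strict. Moreover, there are $\bar s,r,C_1>0$ such that for $0<s\le\bar s$:

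(i) Every local minimizer of $\mathcal P(s,p)$ in $B$ lies within $C_1\sqrt s$ of one of these points.

(ii) Within distance $r$ of each of these points, $\mathcal P(s,p)$ has exactly one local minimizer. At that minimizer, all gap constraints are active, their gradients are linearly independent, and their multipliers are positive.

*Proof:* See Appendix A. ∎

**Example 1.** Perturbing the data does not restore strict complementarity of the VI. Let $K$ be a semidefinite cone, $N=1$, $F_1=u$ and $J=|\lambda+I|^2+|u+I|^2$. For every small $p$, the minimizer is $(u,\lambda)=(w,0)$, where both complementary matrices vanish. Theorem 1 covers such points.

**Remark 1.** The threshold $\bar s$ depends on the data and the grid. The theorem compares the relaxation with the discretized problem (1). It does not remove the local minimizers that time-stepping itself can introduce [4].

## IV. Dynamical system approach with global convergence

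### A. Problem setting and assumptions

**Assumption 3.** Each matrix $\nabla_{\lambda_n}F_n(z)$ is positive definite, not necessarily symmetric, for every $z$.

Put $\theta=\sum_n\theta_n$ and consider the penalty form of the relaxation:

$$\mathcal Q(\sigma,p):\quad\min\ V_\sigma(z):=J_c(z)+\theta(z,w)/\sigma .$$

Let $(\Delta\omega_n,\Delta\nu_n)$ be the chord at stage $n$. By (3) and causality,

$$\nabla_{\lambda_n}\theta=\Delta\nu_n+\sum_{i\ge n}(\nabla_{\lambda_n}F_i)^T\Delta\omega_i .$$

Multiply by $\Delta\omega_n$, use $\langle\Delta\nu_n,\Delta\omega_n\rangle\ge0$, and proceed from $n=N$ down to $n=1$. This bounds every chord by a multiple of $|\nabla_z\theta|$. Hence

$$\theta\le C_2|\nabla_z\theta|^2\tag{6}$$

on bounded sets, and globally if the $F_n$ are affine.

**Proposition 2.** Under Assumptions 1–3, the correspondence of local minimizers in Theorem 1 also holds for $\mathcal Q(\sigma,p)$, with $\sigma$ in place of $\sqrt s$.

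*Proof:* See Appendix A. ∎

### B. Gradient flow with feedback

The system runs through levels $j=0,1,\dots$ with $\sigma_j=2^{-j}$. At level $j$, the state follows $\dot z=-\nabla V_{\sigma_j}(z)$ in fictitious time. After each unit of time, we test whether

$$|\nabla V_{\sigma_j}(z)|\le\sigma_j\quad\text{and every matrix in }\partial\nabla V_{\sigma_j}(z)\text{ is positive definite},\tag{7}$$

where $\partial$ is Clarke's generalized Jacobian. The first point that passes is denoted by $z^j$, and the next level starts there.

We also consider the Newton flow of [1], written for $\mathcal Q$ and with target value $\sigma=0$:

$$\frac d{d\tau}\nabla V_\sigma(z)=-\epsilon_T\nabla V_\sigma(z),\qquad\dot\sigma=-\epsilon_s\sigma,\qquad\epsilon_T,\epsilon_s>0.\tag{8}$$

### C. Convergence analysis

**Theorem 2.** Let Assumptions 1–3 hold, and let $J(z)/|z|\to\infty$ as $|z|\to\infty$. For almost every $p$ and almost every initial point, each level ends in finite time.

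Suppose further that $(z^j)$ is bounded, which is automatic if $f,F$ are affine and $L$ is quadratic. Then the trajectory converges to a strict local minimizer $\bar z$ of $\mathrm{MPEC}(p)$, and $|z^j-\bar z|=O(2^{-j})$. For all large $j$, the flow (8) started at $(z^j,\sigma_j)$ converges exponentially to $(\bar z,0)$.

*Proof:* See Appendix B. ∎

## V. Convex sets for which the conclusion fails

Call a feasible point *M-stationary* if $-\nabla J_c$ lies in the limiting normal cone of the feasible set there. Every local minimizer is M-stationary.

Let $d\ge4$, and let $v\in\mathbb R^d$ be a unit vector orthogonal to the first coordinate axis. With $\chi(t)=\max(0,t-\frac12)^3$, define

$$\vartheta_v(\xi)=\xi_1|\xi|\Big(1-\beta\chi\Big(\frac{\langle v,\xi\rangle}{|\xi|}\Big)\Big),\qquad\psi_v(\xi)=\tfrac12|\xi|^2+\varepsilon\vartheta_v(\xi),\qquad K_v=\operatorname{epi}\psi_v ,$$

with $\vartheta_v(0)=0$. The absolute constants $\beta>8$ and $\varepsilon\in(0,1)$ are fixed in Appendix C. They make $K_v$ a convex semialgebraic set with $C^{1,1}$ boundary.

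Take $N=1$, no state, and $F_1=\lambda-u$. Writing $\lambda=(\xi,\alpha)$ and $u-\lambda=(\nu',-\kappa)$, let

$$J=\varepsilon^{-1}(\nu'_1-\kappa\xi_1)+(\kappa-1)^2+(\alpha+1)^2+\varepsilon^{-2}(|\xi|^2+|\nu'|^2).\tag{9}$$

This is a strongly convex quadratic that does not depend on $v$. Assumptions 1 and 3 hold.

**Theorem 3.** There are absolute constants $\delta_0,p_0>0$ with the following properties.

(i) For some $v$ and all $p$ in a nonempty open set, $\mathcal P(s,p)$ has local minimizers that converge, as $s\to0$, to a point at distance at least $\delta_0$ from every M-stationary point.

(ii) Let $|p|\le p_0$. Consider any randomized algorithm that knows $J,F_1,p$ and accesses the set only through at most $\frac12e^{(d-1)/32}-1$ projections. For some $v$, with probability at least $1/2$, its output is at distance at least $\delta_0$ from every M-stationary point.

*Proof:* See Appendix C. ∎

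## VI. Conclusion

For analytic data and subanalytic cone-reducible sets, small D-gap relaxations generically neither create nor lose local minimizers of the discretized OCPEC in bounded regions. With monotonicity, growth and boundedness assumptions, this gives convergence to a strict local minimizer from almost every initial point. For general convex sets, no efficient method based on projections has such a guarantee. The primal gap relaxation of [1] and the dependence of $\bar s$ on the grid remain to be studied.

## Appendix

### A. Proof of Theorem 1 and Proposition 2

We treat $\mathcal P(\sigma^2,p)$ and $\mathcal Q(\sigma,p)$ together, with $z$ and $p$ in arbitrarily large fixed balls.

*Step 1: Branches and their expansions.* Fix $(\sigma,w)$ and partition the feasible set of $\mathcal P$ into finitely many definable manifolds. At a local minimizer, $c-\nabla J(z)$ is normal to the manifold containing $z$. So the pairs $(z,c)$ with $z$ a local minimizer form a set of dimension at most $n_z$. For $\mathcal Q$, this follows from $c=\nabla J+\nabla_z\theta/\sigma$. Thus Lemma 1 applies to the set of local minimizers.

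The same count shows that $\mathrm{MPEC}(p)$ has finitely many local minimizers in each ball for almost every $p$. They are strict, because nearby feasible points of equal cost would also be local minimizers.

Let $z(\sigma,p)$ be a branch, with limit $z_0(p)$ as $\sigma\to0$. This limit is feasible for $\mathrm{MPEC}(p)$; for $\mathcal Q$, use (6).

Let $G=(G_n)_n$ and $A(z)=\nabla_zG$. For real numbers $\mu_n$, put $\zeta=(\mu_n\nabla\varphi(G_n))_n$, and split it into its $\lambda$- and $\nu$-components. Then

$$A^T\zeta=\sum_n\mu_n\nabla_z\theta_n,\qquad\zeta^\nu=\sum_n\mu_n\nabla_w\theta_n .$$

The $\lambda$-block of $A^T\zeta$ equals $\zeta^\lambda$ plus a bounded linear function of $\zeta^\nu$. Therefore

$$|\zeta|\le C_3\,(|A^T\zeta|+|\zeta^\nu|).\tag{10}$$

For $\mathcal P$, the active set is constant on the branch by Lemma 1(b). Suppose that $\mu$ is supported on it and $A^T\zeta=0$. Differentiating the active constraints $\theta_n(z(\sigma,p),w)=\sigma^2$ in $w$ gives $\zeta^\nu=0$. Then (10) and (3) give $\mu=0$. So the active gradients are independent, and unique multipliers $\mu_n\ge0$ exist. For $\mathcal Q$, set $\mu_n=1/\sigma$. In both cases,

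$$c-\nabla J(z)=A(z)^T\zeta.\tag{11}$$

Let $v(\sigma,p)$ be the objective value on the branch. Differentiating it and using (11) gives

$$\nabla_cv=-z,\qquad\nabla_wv=\zeta^\nu,\qquad\partial_\sigma v=\begin{cases}-2\sigma\sum_n\mu_n&\text{for }\mathcal P,\\-\theta/\sigma^2&\text{for }\mathcal Q.\end{cases}\tag{12}$$

The function $v$ is bounded. For $\mathcal Q$, this holds because $\sigma v\to0$ and $\partial_\sigma(\sigma v)=J_c(z)$. By Lemma 1(c), $\nabla_wv$ is bounded, and then so is $\zeta$ by (10) and (11). By (3), both $\sigma\mu_n$ and $\partial_\sigma v$ are bounded.

The Puiseux expansion of $v$ therefore has no term of order strictly between $0$ and $1$. Hence

$$v=v_0(p)-\sigma e(p)+o(\sigma),\qquad z=z_0(p)+\sigma y(p)+o(\sigma),\tag{13}$$

where $v_0=J_c(z_0)$, $z_0=-\nabla_cv_0$ and $y=\nabla_ce$. These expansions may be differentiated in $p$. The limits $\rho_n(p)=\lim_{\sigma\to0}\sigma\mu_n$ are also analytic. So far, Assumption 2 has not been used.

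*Step 2: Monotonicity in $c$.* The function $c'\mapsto v(\sigma,c',w)+\langle c'-c,z(\sigma,c',w)\rangle$ is the objective for $c$, evaluated at the feasible point $z(\sigma,c',w)$. It has a local minimum at $c'=c$, where its Hessian is $\partial_cz$. Thus $\partial_cz\succeq0$, and (13) gives

$$Z:=\partial_cz_0\succeq0,\qquad\langle\delta c,\partial_cy\,\delta c\rangle\ge0\quad\text{for }\delta c\in\ker Z.\tag{14}$$

After discarding a null set, $Z$ has constant rank on $O$, and each $\rho_n$ is either identically zero or positive there.

Fix $\bar p=(\bar c,\bar w)$ and $\bar z=z_0(\bar p)$. Near $\bar c$, the map $z_0(\cdot,\bar w)$ is a submersion onto a manifold $S$ of feasible points. Its tangent space at $\bar z$ is $\mathbb T=\operatorname{range}Z$.

Differentiating $v_0=J_c(z_0)$ shows that $c-\nabla J(z_0)$ is orthogonal to $\operatorname{range}Z$. So the fiber $\{c:z_0(c,\bar w)=\bar z\}$ lies in $\nabla J(\bar z)+\mathbb T^\perp$. The two sets have the same dimension, so the fiber is open in this affine space.

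*Step 3: The sign of the multiplier.* Let $A=A(\bar z)$. Let $\Gamma_{0,n},\mathbb L_n,\varphi_{0,n},g_n$ be the objects of Section III-A at $G_n(\bar z,\bar w)$, and let $\Gamma_0$ and $\mathbb L$ now denote the products over $n$.

Since $G_n(z_0(p),w)\in\Gamma$ for all $p\in O$, the derivative of this map at $\bar p$ takes values in $\Gamma_{0,n}\cap(-\Gamma_{0,n})=\mathbb L_n$. Differentiating in $c$ gives $A\mathbb T\subset\mathbb L$. Differentiating in $w$ shows that $\operatorname{range}A+\mathbb L$ contains every vector with zero $\lambda$-components. As $\operatorname{range}A$ projects onto the $\lambda$-components, this sum is the whole space. Thus $A^T$ maps $\mathbb L^\perp$ injectively into $\mathbb T^\perp$.

For $c$ in the fiber, put $Y=Ay(c,\bar w)$, and let $\zeta$ now denote the limit as $\sigma\to0$. By (4), (11) and (13),

$$c-\nabla J(\bar z)=A^T\zeta,\qquad\zeta_n=\rho_ng_n(Y_n)\in\mathbb L_n^\perp.\tag{15}$$

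Since the fiber is open, $A^T:\mathbb L^\perp\to\mathbb T^\perp$ is an isomorphism. It follows that $A^{-1}\mathbb L=\mathbb T$, and that $\zeta$ ranges over an open subset $\mathcal O$ of $\mathbb L^\perp$. In particular, no $\rho_n$ vanishes identically. So all $\rho_n$ are positive, and in $\mathcal P$ all constraints are active with positive multipliers.

Use $\zeta$ as the coordinate on the fiber and vary only its $n$-th block. Then (14) reads $\langle\delta\zeta_n,\delta Y_n\rangle\ge0$. Put $\tilde Y_n=\rho_nY_n$, so that $g_n(\tilde Y_n)=\zeta_n$. We claim that $\langle\delta\zeta_n,\delta\tilde Y_n\rangle\ge0$.

For $\mathcal Q$, this is clear because $\rho_n=1$. For $\mathcal P$, we have $\varphi_{0,n}(Y_n)=1$. This gives $\langle\zeta_n,\delta Y_n\rangle=0$ and, by Euler's identity, $\langle\zeta_n,Y_n\rangle=2\rho_n$. Hence $2\delta\rho_n=\langle\delta\zeta_n,Y_n\rangle$, and

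$$\langle\delta\zeta_n,\delta\tilde Y_n\rangle=\rho_n\langle\delta\zeta_n,\delta Y_n\rangle+\tfrac12\langle\delta\zeta_n,Y_n\rangle^2\ge0 .$$

The projection of $\tilde Y_n$ onto $\mathbb L_n^\perp$ is therefore a smooth, locally monotone right inverse of $g_n$. Since $g_n$ is Lipschitz, this right inverse is a local diffeomorphism. So the restriction of $\varphi_{0,n}$ to $\mathbb L_n^\perp$ is locally convex with injective gradient, and hence strictly convex. Thus $\tilde Y_n$ is a convex point.

Lemma 2 now gives $\langle\zeta,T\rangle\le0$ for all $\zeta\in\mathcal O$ and $T\in\Gamma_0$. Because $\mathcal O$ is open in $\mathbb L^\perp$,

$$\langle\zeta,T\rangle<0\qquad\text{for all }\zeta\in\mathcal O,\ T\in\Gamma_0\setminus\mathbb L.\tag{16}$$

*Step 4: The limit is a strict local minimizer.* By (14), $v_0(\cdot,\bar w)$ is concave near $\bar c$. Omitting $\bar w$, we obtain

$$J_{\bar c}(z_0(c))=v_0(c)+\langle\nabla_cv_0(c),\bar c-c\rangle\ge v_0(\bar c)=J_{\bar c}(\bar z).$$

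Equality forces $\nabla_cv_0(c)=\nabla_cv_0(\bar c)$, that is, $z_0(c)=\bar z$. So $\bar z$ is a strict local minimizer on $S$.

Let $z_i\to\bar z$ be feasible points outside $S$, with nearest points $z_i'\in S$. Write $z_i=z_i'+t_ir_i$ with $t_i>0$ and $|r_i|=1$. Along a subsequence, $r_i\to r\in\mathbb T^\perp$.

For each rational vector $r'$, the function $\sigma^{-2}\theta(z_0(p)+\sigma r',w)$ is bounded and definable. By Lemma 1(c), for almost every $\bar p$ all these functions extend continuously to $(0,\bar p)$. We have $z_i'=z_0(c_i,\bar w)$ with $c_i\to\bar c$, and $\sqrt\theta$ is locally Lipschitz by (3). Approximating $r$ by rational vectors therefore gives

$$\sum_n\varphi_{0,n}((Ar)_n)=\lim_i t_i^{-2}\theta(z_i,\bar w)=0 .$$

Thus $Ar\in\Gamma_0$, and $Ar\notin\mathbb L$ because $A^{-1}\mathbb L=\mathbb T$. By (15) and (16), for large $i$,

$$J_{\bar c}(z_i)-J_{\bar c}(z_i')=t_i\big(-\langle\zeta,Ar\rangle+o(1)\big)>0 .$$

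So $\bar z$ is a strict local minimizer of $\mathrm{MPEC}(\bar p)$. There are finitely many branches, so (13) proves (i).

*Step 5: Existence and uniqueness.* Let $\bar z$ be a strict local minimizer of $\mathrm{MPEC}(\bar p)$. Minimize the relaxed problem over a small closed ball around $\bar z$. As $\sigma\to0$, every cluster point of the minimizers is feasible and costs at most $J_{\bar c}(\bar z)$, so it equals $\bar z$. The minimizers are therefore eventually interior, and hence local minimizers of the relaxed problem.

Suppose that two branches tend to $\bar z$. After discarding a null set, their limits agree on $O$. By (15), they have the same $\zeta$, and by Lemma 2, the same $\tilde Y_n$ modulo $\mathbb L_n$.

For $\mathcal P$, we have $\rho_n^2=\varphi_{0,n}(\tilde Y_n)$ and $e=2\sum_n\rho_n$. For $\mathcal Q$, we have $e=\sum_n\varphi_{0,n}(\tilde Y_n)$. This reasoning applies at every $p\in O$, so the branches share $\rho$, $e$ and $y=\nabla_ce$. At $\bar p$, their distance in the coordinates $(z/\sigma,\sigma\mu)$ is therefore $o(1)$.

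For $\mathcal P$, let $\mathcal N$ be the set of $(z,\mu)$ with $\theta_n=\sigma^2$ for all $n$. For $\mathcal Q$, let $\mathcal N$ be the whole $z$-space, with $\mu_n=1/\sigma$. Near the branches, $\mathcal N$ is a manifold of dimension $n_z$.

In the scaled coordinates, the gradients of $\sigma^{-2}\theta_n$ are uniformly Lipschitz near the two points. At those points they converge to the independent vectors $A^T\zeta_n/\rho_n$, where $\zeta_n$ is placed in block $n$. So the two points are joined in $\mathcal N$ by a path of length $o(1)$. Along this path, $\Psi(z,\mu)=\nabla J+\sum_n\mu_n\nabla_z\theta_n$ stays within $o(1)$ of $\bar c$.

The first branch, as a map $R:c\mapsto(z,\mu)$, is a continuous right inverse of $\Psi$. It is open by invariance of domain. Thus $R\circ\Psi=\mathrm{id}$ on a nonempty, open and closed subset of the path, and hence on all of it. Since $\Psi=\bar c$ at both ends, the ends coincide. This proves (ii). ∎

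### B. Proof of Theorem 2

*Termination.* For fixed $w$, the map $\nabla J+\nabla_z\theta/\sigma_j$ is locally Lipschitz and is analytic outside a closed null set. The image of that set is null. By Sard's theorem, for almost every $p$, every critical point of every $V_{\sigma_j}$ is a nondegenerate point of analyticity.

The sublevel sets of $V_{\sigma_j}$ are compact, so each trajectory converges to a critical point. The flow maps are locally bi-Lipschitz. By the stable manifold theorem, the points attracted to critical points other than local minimizers form a null set.

The starting point of level $j$ is the image of the initial point under one of countably many compositions of flow maps, indexed by the durations of the earlier levels. Hence, for almost every initial point, each level approaches a nondegenerate local minimizer and passes (7) in finite time.

*Boundedness in the linear-quadratic case.* Here $J$ is a strongly convex quadratic. Choose $c_0$ with $J_c+c_0\ge1$, so that $|\nabla J_c|^2$ is bounded by a multiple of $J_c+c_0$. At $z^j$, (6) and (7) give

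$$V_{\sigma_{j+1}}-V_{\sigma_j}=\theta/\sigma_j\le C_4\sigma_j(V_{\sigma_j}+c_0).$$

The objective decreases within each level and $\prod_j(1+C_4\sigma_j)<\infty$. So $(z^j)$ is bounded.

*Convergence.* By (7), $z^j$ is a local minimizer of $\mathcal Q(\sigma_j,(c_j,w))$, where $c_j=c+\nabla V_{\sigma_j}(z^j)$ and $|c_j-c|\le\sigma_j$. For large $j$, it therefore lies on a branch of Appendix A. By (13) and Step 4, it is within $O(\sigma_j)$ of one of finitely many strict local minimizers $\bar z$ of $\mathrm{MPEC}(p)$. Consequently, $V_{\sigma_{j+1}}(z^j)=J_c(\bar z)+O(\sigma_j)$.

On any sufficiently small sphere around $\bar z$, compactness gives $\liminf_{\sigma\to0}\min V_\sigma>J_c(\bar z)$. For large $j$, level $j+1$ cannot cross this sphere. So all later levels stay near the same $\bar z$, and the trajectory converges to it at the stated rate.

*Newton flow.* By Lemma 1(b), $\theta$ is analytic near the branch $z(\sigma,p)$ containing $z^j$. Differentiating (11) gives $\nabla^2V_\sigma\,\partial_cz=I$, so (8) is a regular differential equation there. Its solution is

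$$z(\tau)=z\big(\sigma_je^{-\epsilon_s\tau},\ c+e^{-\epsilon_T\tau}(c_j-c),\ w\big),$$

which converges exponentially to $\bar z$ by (13). ∎

### C. Proof of Theorem 3

*Constants.* Let $q_v=\partial_1\vartheta_v$, which is positively homogeneous of degree one. For $|\xi|=1$ and $t=\langle v,\xi\rangle$,

$$q_v=(1+\xi_1^2)(1-\beta Q),\qquad Q=\chi(t)-\frac{\xi_1^2\,t\chi'(t)}{1+\xi_1^2}.$$

On the unit sphere of $\mathbb R^3$, $Q$ is $C^1$ and semialgebraic, so it has finitely many critical values. Choose $\beta>8$ such that $1/\beta$ is a regular value. By Euler's identity, $\nabla q_v$ then vanishes nowhere in $\mathbb R^3\setminus\{0\}$.

Every $\xi\in\mathbb R^d$ lies in a three-dimensional subspace containing $v$ and the first axis. Hence there is an absolute constant $c_1>0$ with

$$|\nabla q_v(\xi)|\ge c_1\quad(\xi\ne0),\qquad q_v(v)=1-\beta/8\le-c_1 .$$

The Hessian of $\vartheta_v$ is bounded independently of $d$. Choose $\varepsilon$ so that $\frac12I\preceq\nabla^2\psi_v\preceq2I$ away from the origin.

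Let $\psi_0$ and $K_0$ be obtained by setting $\beta=0$, with $\varepsilon$ small enough for the same bounds. Outside the cone $\Lambda_v=\{\xi:\langle v,\xi\rangle\ge|\xi|/2\}$, we have $\psi_v=\psi_0$ and $q_v\ge|\xi|$. Comparing normal cones shows that

$$\Pi_{K_v}(X)=\Pi_{K_0}(X)\quad\text{if the }\xi\text{-component of }\Pi_{K_0}(X)\text{ is zero or lies outside }\Lambda_v.\tag{17}$$

*Location of the stationary points.* Let $p=0$ and use the coordinates $(\lambda,\nu)$. A feasible point either has $\alpha>\psi_v(\xi)$ and $\nu=0$, or has $\alpha=\psi_v(\xi)$ and $\nu=\kappa(\nabla\psi_v(\xi),-1)$ with $\kappa\ge0$. In the first case, decreasing $\alpha$ lowers $J$ at rate at least $2$. In the second,

$$J=\kappa q_v(\xi)+(\kappa-1)^2+(\psi_v+1)^2+\varepsilon^{-2}\big(|\xi|^2+\kappa^2|\nabla\psi_v|^2\big).$$

For a sufficiently small absolute constant $r_0>0$, we have the following descent directions.

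- If $|\xi|\ge r_0$ and $\xi\notin\Lambda_v$, shrink $\xi$ radially. The cost falls at rate at least $\kappa|\xi|+2|\xi|^2$, and the speed is at most $|\xi|(1+2|\xi|+2\kappa)$. The ratio is at least $2r_0/(1+4r_0)$.
- If $|\xi|<r_0$ and $|\kappa-1|\ge\frac12$, move $\kappa$ toward $1$. The rate is at least $1-O(r_0)$, and the speed is bounded.
- If $|\xi|<r_0$ and $|\kappa-1|<\frac12$, move $\xi$ along $-\nabla q_v/|\nabla q_v|$, or along $v$ if $\xi=0$. The rate is at least $c_1/2-O(r_0)$, and the speed is bounded.

So the descent rate per unit length is at least an absolute positive constant outside the closed set

$$\Sigma_v=\{\xi\in\Lambda_v,\ |\xi|\ge r_0\}.$$

In these coordinates, a perturbation $p$ leaves the feasible set unchanged and alters the cost gradient by $O(|p|)$. The bound therefore persists for $|p|\le p_0$ with $p_0$ small. An M-stationary point is a limit of feasible points whose descent rates tend to zero, so it lies in $\Sigma_v$. Put $\delta_0=r_0/5$.

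*Proof of (i).* For $K_0$ and $p=0$, the unique global minimizer has $\xi=0$ and $\kappa=1$. For small $p$, all global minimizers have $|\xi|<r_0/2$, and the global minimizers of $\mathcal P(s,p)$ accumulate at them. By Step 1 of Appendix A, near a generic small $\bar p$ there is a branch of local minimizers whose limit has $|\xi|<r_0/2$.

Let $\xi^a,\xi^b$ be the $\xi$-components of the two projections on this branch. The condition $\xi^t=0$ means that $\lambda+\nu/t$ lies on the vertical axis, which has codimension $d$. There is only one multiplier, so by (11) the corresponding triples $(\sigma,p,z)$ form a set of dimension at most $n_p+2-d$. By Lemma 1(b), the branch misses this set.

By Lemma 1(c), the directions $\xi^t/|\xi^t|$ extend continuously to $\sigma=0$. Since $d\ge4$, we can choose $v$ orthogonal to the first axis and to both limiting directions at $\bar p$. For $p$ near $\bar p$ and small $\sigma$, both $\xi^t$ then lie outside the closed cone $\Lambda_v$.

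By (17), the D-gap functions of $K_v$ and $K_0$ agree near the branch. So the branch also consists of local minimizers of the relaxation for $K_v$. Its limit is at distance at least $r_0/2$ from $\Sigma_v$.

*Proof of (ii).* Run the algorithm on $K_0$, and independently draw $v$ uniformly from the admissible unit vectors. For fixed $\xi$, the spherical cap bound gives

$$\Pr\big(\langle v,\xi\rangle>|\xi|/4\big)\le e^{-(d-1)/32}.$$

With probability at least $1/2$, the $\xi$-components of all oracle answers and of the output therefore satisfy $\langle v,\xi\rangle\le|\xi|/4$. By (17), the run on $K_v$ is then identical.

The function $\langle v,\xi\rangle-|\xi|/4$ is $\frac54$-Lipschitz. It is nonpositive at the output and at least $r_0/4$ on $\Sigma_v$. So the output is at distance at least $\delta_0$ from $\Sigma_v$. Averaging over $v$ yields a fixed $v$ for which this happens with probability at least $1/2$. ∎
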